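\documentclass[11pt, oneside, letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbf E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\pay}{pay}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Approximating the Multi-row Aggregation Closures of Sign-pattern Integer Programs in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{sign-pattern} integer program (IP), every column of the constraint matrix is non-negative or non-positive, so aggregating rows never cancels a variable. Dey, Iroume and Wang showed that multi-row aggregation cuts can nevertheless be arbitrarily strong for these programs. We prove that the absence of cancellation makes these cuts tractable. For fixed $k$, $t$ and $\alpha>1$, we construct in polynomial time a linear programming relaxation of the integer hull with the following property. Each of its points satisfies all cuts from $t$ rounds of $k$-row aggregation, once the variables with non-negative columns are divided by $\alpha$ and the others are multiplied by $\alpha$. The magnitudes of the coefficients and the right-hand sides are arbitrary, and continuous variables are allowed. The result covers every fixed-rank split closure. In contrast, cuts from a fixed number of original rows achieve no finite factor. The task becomes NP-hard if all variables are scaled in the same direction, or if a single row breaks the sign pattern.
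\end{abstract}

\section{Introduction}

In \cite{DIW}, Dey, Iroume and Wang examined how the power of \emph{aggregation cuts} depends on cancellation. A $k$-row aggregation cut is derived by forming $k$ non-negative combinations of the constraints of an IP and taking a valid inequality for the non-negative integer solutions of these $k$ rows. Chv\'atal--Gomory (CG) cuts arise with $k=1$ and split cuts with $k=2$. All $k$-row cuts together define the \emph{$k$-aggregation closure}. For packing and covering IPs this closure is a polyhedron \cite{DGLZ,PPP}. After simple preprocessing, it improves on the linear programming (LP) relaxation by a factor that depends only on $k$ \cite{Bodur}.

To test whether the lack of cancellation explains this bound, the paper \cite{DIW} introduced \emph{sign-pattern IPs}, in which each variable keeps one sign in all constraints. Some variables consume resources and the others supply them. A typical example is to route profitable demands along given paths while paying for integer amounts of capacity. It is shown in \cite{DIW} that two aggregated rows can then be arbitrarily stronger than one aggregated row, and also than two original rows. These are therefore problems where the choice of aggregations matters a great deal, and such choices are a basic difficulty in cut selection \cite{DM}. Can any efficiently solvable relaxation capture the strength of all multi-row aggregations at once?

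We show that one can, with any prescribed accuracy and for any fixed number of rounds of cuts. The relaxation is an explicit LP of polynomial size. Without the sign pattern no such result is possible unless $\mathrm{P}=\mathrm{NP}$.

Exact separation is NP-hard already for the CG closure \cite{Eis} and the split closure \cite{CL}. The closest earlier work approximates fixed-rank CG closures of 0/1 problems. Bienstock and Zuckerberg \cite{BZ} did so for covering problems with bounded coefficients. Their construction was simplified by Mastrolilli \cite{Mas} and by Fiorini, Huynh and Weltge \cite{FHW}, who also obtain quasi-polynomial size for arbitrary coefficients. For packing problems, Mastrolilli \cite{Mas} gave a semidefinite relaxation, and Eisenbrand, Fiorini, Rohwedder and Wei \cite{EFRW} recently gave a linear one. These results use the fact that a CG cut with a large right-hand side is almost implied by the previous round. The remaining cuts can be checked on boundedly many variables at a time. No such division is available in our setting. A two-row cut can improve on the LP by an unbounded factor, and its tight solutions can contain arbitrarily many variables of both signs. We instead prove each cut by a transportation plan from the supplying to the consuming variables, and show that the plan can be computed locally from plans for the $k$ aggregated rows.

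Section \ref{sec:def} contains the definitions and the statements of the results. The proofs are given in Section \ref{sec:proofs}.

\section{Definitions and statement of results}\label{sec:def}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$, $\delta^+=\max\{\delta,0\}$ and $\delta^-=\max\{-\delta,0\}$. The recession cone of $P$ is $\rec(P)$. Some or all of the variables are declared integer, and $X$ is the set of points of $\R^n_+$ that are integral in these variables. The integer hull of $P$ is $P^I=\conv(P\cap X)$.

\subsubsection{Sign-pattern IPs}

\begin{definition}
Let $(J^+,J^-)$ be a partition of $[n]$. An inequality $cx\le\delta$ is \emph{signed} if $c_j\ge0$ for $j\in J^+$ and $c_j\le 0$ for $j\in J^-$. A \emph{sign-pattern polyhedron} is a non-empty set $P=\{x\in\R^n_+ \mid Ax\le b\}$ given by $m$ signed rational inequalities.
\end{definition}

The definition in \cite{DIW} also asks that $b\ge0$, that $A_{ij}\le b_i$ for all $i,j$, and that $X=\Z^n_+$. We call such instances \emph{well-behaved}. Our main result needs none of these assumptions, so packing and covering polyhedra are both special cases.

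\begin{definition}
For $\alpha\ge1$, let $T_\alpha$ be the linear map that divides the coordinates in $J^+$ by $\alpha$ and multiplies those in $J^-$ by $\alpha$. A set $R$ with $P^I\subseteq R\subseteq P$ is a \emph{two-sided $\alpha$-approximation} of a set $Q$ if $T_\alpha(R)\subseteq Q$.
\end{definition}

\begin{remark}
For packing and for covering problems this is the usual notion, as in \cite{BZ,EFRW}. In general, let $z^Q(p,f)$ be the supremum over $Q$ of $\sum_{j\in J^+}p_jx_j-\sum_{j\in J^-}f_jx_j$, for profits $p\ge0$ and costs $f\ge0$. A two-sided $\alpha$-approximation satisfies
\[
z^{P^I}(p,f)\le z^R(p,f)\le z^Q(\alpha p,f/\alpha).
\]
\end{remark}

\subsubsection{Closures}

\begin{definition}
For a closed convex set $Q\subseteq\R^n_+$, the \emph{$k$-aggregation closure} is
\[
\A_k(Q)=\bigcap\ \overline{\conv}\{x\in X\mid a^rx\le\beta_r\ \ \forall r\in[k]\},
\]
where the intersection is over all $k$-tuples of inequalities valid for $Q$. We set $\A_k^0(P)=P$ and $\A_k^{t+1}(P)=\A_k(\A_k^t(P))$. The \emph{original $k$-row closure} $k\textnormal{-}\A(P)$ uses only $k$-tuples of rows of $Ax\le b$.
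\end{definition}

For $Q=P$ it suffices to use aggregations $\lambda Ax\le\lambda b$ with $\lambda\ge0$. We take closed hulls so that $\A_k(Q)$ is exactly the set of points that satisfy all the cuts.

\begin{remark}
Suppose that a cut for a polyhedron is derived from a disjunction with $k$ polyhedral terms. By Farkas' lemma each term needs one aggregated row, so the cut is a $k$-row aggregation cut. Since split closures are polyhedra \cite{CKS}, it follows that $\A_2^t(P)$ is contained in the $t$-th split closure of $P$.
\end{remark}

\subsection{Statement of results}

Our main result is an approximation scheme for all of these closures.

\begin{theorem}\label{thm:main}
Fix integers $k,t\ge1$ and a number $\alpha>1$. Given a sign-pattern polyhedron $P$, one can construct in polynomial time a system of linear inequalities whose projection $R$ onto the original variables satisfies
\[
P^I\subseteq R\subseteq P\qquad\text{and}\qquad T_\alpha(R)\subseteq\A_k^t(P).
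\]
\end{theorem}

The degree of the polynomial depends only on $k$, $t$ and $\alpha$, but it is far larger than in \cite{EFRW,FHW}. Upper bounds on variables in $J^+$ may be included as rows. Upper bounds on variables in $J^-$ break the sign pattern and are not covered.

The theorem is not trivial for any value of $\alpha$. The next result shows that the separations of \cite{DIW} persist under two-sided scaling, and against any fixed number of original rows.

\begin{theorem}\label{thm:strong}
For every $\alpha\ge 1$ and every integer $K\ge1$, there is a well-behaved sign-pattern polyhedron $P$ such that $\A_1(P)\cap K\textnormal{-}\A(P)$ is not a two-sided $\alpha$-approximation of $\A_2(P)$.
\end{theorem}

Finally, Theorem \ref{thm:main} needs both the two-sided scaling and the sign pattern. The first part below concerns the uniform scaling used in \cite{DIW}.

\begin{theorem}\label{thm:hard}
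The following hold already for $m=2$.
\begin{enumerate}
\item Let $\alpha\ge1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm constructs, for every well-behaved sign-pattern polyhedron $P$, an LP whose projection $R$ satisfies $P^I\subseteq R\subseteq\alpha\A_2(P)$.
\item For polyhedra without a sign pattern, it is NP-hard to distinguish between $P^I\ne\emptyset$ and $\A_1(P)=\emptyset$.
\end{enumerate}
\end{theorem}

Table \ref{tab} summarizes the situation for two aggregated rows.

\begin{table}[ht]
\centering
\caption{Approximating $\A_2(P)$ for well-behaved sign-pattern polyhedra.}\label{tab}
\begin{tabular}{lll}
\hline
Relaxation $R$ & $R\subseteq\alpha\A_2(P)$ & $T_\alpha(R)\subseteq\A_2(P)$\\
\hline
$P$ or $\A_1(P)$ & no finite $\alpha$ \cite{DIW} & no finite $\alpha$\\
$K\textnormal{-}\A(P)$, $K$ fixed & no finite $\alpha$ & no finite $\alpha$\\
Polynomial-time LP & NP-hard for every $\alpha$ & every $\alpha>1$\\
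\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Call $Q\subseteq\R^n_+$ \emph{monotone} if, together with $x$, it contains every $x'\ge0$ such that $x'\le x$ on $J^+$ and $x'\ge x$ on $J^-$.

\begin{observation}\label{obs}
Each $\A_k^t(P)$ is monotone. In forming these closures it suffices to use signed inequalities. The closures, and the hulls that define them, are described within $\R^n_+$ by signed inequalities.
\end{observation}

\begin{proof}
We argue as in \cite[Proposition 2]{DIW}. A valid inequality for a non-empty monotone set has non-positive coefficients on $J^-$. It remains valid when its negative coefficients on $J^+$ are replaced by zero. Conversely, the solutions in $X$ of a signed system are closed under setting a coordinate in $J^+$ to zero and under adding one to a coordinate in $J^-$. Their closed convex hull is therefore monotone. Now use induction on $t$.
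\end{proof}

Until the last step of the proof we assume that $X=\Z^n_+$ and construct a relaxation of $P\cap\{0,1\}^n$. The closures are still taken with respect to all of $\Z^n_+$.

\subsubsection{The linear program}

For $H\subseteq[n]$ and an inequality $cx\le\delta$, let $\delta_H=\delta-\sum_{j\in H}c_j$. This is the right-hand side that remains when the variables in $H$ are fixed to one. We use two extra indices, $\oplus$ for a constant demand and $\ominus$ for a constant supply, and we put
\[
J^+_H=(J^+\setminus H)\cup\{\oplus\},\quad J^-_H=(J^-\setminus H)\cup\{\ominus\},\quad z_H=\prod_{j\in H}z_j,\quad z_\oplus=z_\ominus=1 .
\]

Fix an integer $d$. We introduce non-negative variables $z_j,\bar z_j$ for $j\in[n]$, with the equations
\begin{equation}\label{eq:bool}
z_j+\bar z_j=1,\qquad z_j\bar z_j=0 .
\end{equation}
For every row $ax\le\beta$ of $P$ and every $H$ with $|H|\le d$, we introduce a separate set of non-negative variables $f_{jl}$ and $s_l$, with $f_{\oplus\ominus}$ replaced by $0$. They satisfy
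\begin{equation}\label{eq:flow}
\sum_{l\in J^-_H}f_{jl}=\sigma_jz_jz_H\quad(j\in J_H^+),\qquad
\sum_{j\in J^+_H}f_{jl}+s_l=\sigma_lz_lz_H\quad(l\in J_H^-),
\end{equation}
where $\sigma_j=|a_j|$ for $j\in[n]\setminus H$, $\sigma_\oplus=\beta_H^-$ and $\sigma_\ominus=\beta_H^+$. Every $z\in P\cap\{0,1\}^n$ extends to a solution. Indeed, if $z_H=0$ we take zero flows. If $z_H=1$, then \eqref{eq:flow} is a transportation problem whose total demand is at most its total supply. Rows with residual right-hand sides go back to knapsack-cover inequalities \cite{CFLP}, and flows on residual instances are used in \cite{ASS}.

We apply the method of Sherali and Adams \cite{SA} to this system. For polynomials $g,g'$, write $g\succeq_d g'$ if $g-g'$ is the sum of a polynomial with non-negative coefficients and of polynomial multiples of the equations \eqref{eq:bool}--\eqref{eq:flow}, with each summand of degree at most $d$. The relation is transitive and is preserved by non-negative combinations with any number of terms. Moreover, $g\succeq_d0$ and $g'\succeq_{d'}0$ imply $gg'\succeq_{d+d'}0$.

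Consider the linear functionals $Y$ on polynomials of degree at most $d$ such that $Y(1)=1$, and $Y(g)\ge0$ whenever $g\succeq_d0$. Let $R_d(P)$ be the set of the vectors $(Y(z_1),\dots,Y(z_n))$. It is the projection of an LP with one non-negative variable per monomial and one equation per product of a monomial and an equation. This LP has $(m+n)^{O(d^2)}$ variables and constraints. Evaluation at a solution shows that $P\cap\{0,1\}^n\subseteq R_d(P)$.

The following notion says that an inequality has an approximate version of \eqref{eq:flow}.

\begin{definition}\label{def:plan}
Let $cx\le\delta$ be signed and let $0<\varepsilon<1$. An \emph{$(\varepsilon,d)$-plan at $H$} for this inequality consists of:
\begin{itemize}
\item \emph{sizes} $\sigma_j=|c_j|$ for $j\in[n]\setminus H$, and $\sigma_\oplus,\sigma_\ominus\ge0$ with $\sigma_\ominus-\sigma_\oplus=\delta_H$;
\item polynomials $\varphi_{jl}\succeq_d0$ for $j\in J_H^+$ and $l\in J_H^-$, with $\varphi_{\oplus\ominus}=0$, such that for all $j$ and $l$
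\[
(1-\varepsilon)\sigma_jz_jz_H\preceq_d\sum_{l'}\varphi_{jl'}\preceq_d\sigma_jz_jz_H,
\qquad \sum_{j'}\varphi_{j'l}\preceq_d\sigma_lz_lz_H .
\]
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:valid}
If $cx\le\delta$ has an $(\varepsilon,d)$-plan at $\emptyset$, then it is valid for $T_{1/(1-\varepsilon)}(R_d(P))$.
\end{proposition}

\begin{proof}
Let $x\in R_d(P)$ come from $Y$, and put $u=\sum_{j\in J^+}c_jx_j$ and $v=\sum_{l\in J^-}|c_l|x_l$. Summing all $Y(\varphi_{jl})$ gives $(1-\varepsilon)(u+\sigma_\oplus)\le v+\sigma_\ominus$. Since $\varphi_{\oplus\ominus}=0$, we also have $(1-\varepsilon)\sigma_\oplus\le v$. Hence $(1-\varepsilon)u\le \delta+v+\varepsilon\sigma_\oplus\le\delta+v/(1-\varepsilon)$.
\end{proof}

The main step is that plans survive a round of cuts.

\begin{proposition}\label{prop:round}
For every $k$ and $\varepsilon'\in(0,1)$ there are $\varepsilon>0$ and $h$, and for every $d$ there is $d'$, all independent of $P$, such that the following holds. Let $|H_0|\le d$. Let $a^rx\le\beta_r$, $r\in[k]$, be signed inequalities with a common solution in $\Z^n_+$. Suppose that each has an $(\varepsilon,d)$-plan at every $H\supseteq H_0$ with $|H\setminus H_0|\le h$. Then every signed inequality $cx\le\delta$ that is valid for their common solutions in $\Z^n_+$ has an $(\varepsilon',d')$-plan at $H_0$.
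\end{proposition}

The idea is as follows. A plan can be read as a rule that matches each unit of a variable to a random partner of the opposite sign. Following the $k$ given plans repeatedly produces a random tree of bounded degree. We show that the cut can be paid for by local payments on every such tree. The expected payments form the new plan, except for variables that are likely to appear near the constant term. These are then moved into $H$.

Fix the data of Proposition \ref{prop:round}. Choose $\eta\le\varepsilon'/8$ with $1/\eta$ integer, and define
\begin{gather*}
N=k/\eta,\qquad \rho_0=0,\qquad \rho_r=2N(\rho_{r-1}+1)\ \ (r\in[k]),\qquad \rho=2\rho_k+1,\\
D=(2k+1)^\rho,\qquad K=kD/\eta,\qquad L=KD/\eta,\qquad \varepsilon=\eta/k^2,\qquad h=LD .
\end{gather*}

\subsubsection{Local payments on trees}

Fix $H$ as in Proposition \ref{prop:round}, and let $\sigma^r$, $\varphi^r$ be the plan at $H$ for $a^rx\le\beta_r$.

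A \emph{port} is a pair $(r,u)$ with $r\in[k]$, $u\in J_H^+\cup J_H^-$ and $\sigma^r_u>0$. It has \emph{color} $r$ and \emph{size} $\sigma_u^r$. It is a \emph{demand port} if $u\in J_H^+$ and a \emph{supply port} otherwise. We use nodes $p$ with labels $\ell(p)$ of three kinds:
\begin{itemize}
\item a \emph{consumer} has a label $j\in J^+\setminus H$ and a copy of each port $(r,j)$;
\item a \emph{supplier} has a label $l\in J^-\setminus H$ and a copy of each port $(r,l)$;
\item a \emph{hub} has the label $0$ and a copy of each port $(r,\oplus)$ and $(r,\ominus)$.
\end{itemize}
A \emph{network} is a finite or infinite tree of such nodes, in which labels may repeat. Each edge joins a demand port to a supply port of the same color. No edge joins two hubs, and each port is on at most one edge. A port on no edge is \emph{idle}. Let $B(v,s)$ be the set of nodes within distance $s$ of $v$. Degrees are at most $2k$, so $|B(v,\rho)|\le D$.

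Let $\sigma(p,e)$ be the size of the port of $p$ on the edge $e$. Since a network is a tree, there are \emph{masses} $w(p)>0$, unique up to a common factor, such that
\begin{equation}\label{eq:mass}
w(p)\sigma(p,e)=w(q)\sigma(q,e)\qquad\text{for every edge }e=pq .
\end{equation}
Every supplier is \emph{live}. A hub is live if none of its demand ports is idle. A consumer $p$ is live if none of its ports is idle and $w(p)\ge Kw(o)$ for every hub $o\in B(p,\rho)$.

A function of a network and two of its nodes $p,q$ is \emph{local} if it scales linearly with the masses and there is a radius $s$, depending only on $k$ and $\eta$, with the following property. The function vanishes for $q\notin B(p,s)$, and otherwise it is determined by the position of $q$ and by the labels, ports, edges and masses in $B(p,s)$.

\begin{proposition}\label{prop:pay}
There is a local function $\pay(p,q)\ge0$, the amount that $p$ receives from $q$, with the following properties. Suppliers receive nothing, consumers pay nothing, and no hub pays a hub. Moreover:
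\begin{enumerate}
\item A consumer $p$ with label $j$ receives at most $c_jw(p)$ in total. It receives at least $(1-2\eta)c_jw(p)$ if $p$ and its neighbors are live.
\item A hub $o$ pays at most $\delta_H^+w(o)$. It receives at most $\delta_H^-w(o)$, with equality if it is live.
\item A supplier $q$ with label $l$ pays at most $|c_l|\big((1+2\eta)w(q)+k\sum_ow(o)\big)$, where $o$ ranges over the hubs in $B(q,\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We look for prices $\pi(p,e)\ge0$ on the ends of the edges. Each live node imposes one constraint on the prices at its own ports:
\begin{align}
\sum_e\sigma(p,e)\pi(p,e)&\ge c_{\ell(p)}&&\text{(consumer $p$)},\label{eq:con}\\
\sum_e\sigma(q,e)\pi(q,e)&\le|c_{\ell(q)}|&&\text{(supplier $q$)},\label{eq:sup}\\
(1-\eta)\!\!\sum_{e\text{ supply}}\!\!\sigma(o,e)\pi(o,e)-\!\!\sum_{e\text{ demand}}\!\!\sigma(o,e)\pi(o,e)&\le\delta_H+\gamma(o)&&\text{(hub $o$)}.\label{eq:hub}
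\end{align}
The sums in \eqref{eq:hub} are over the edges at the supply ports and at the demand ports of $o$, and
\[
\gamma(o)=k\sum_{\text{suppliers }q\in B(o,\rho)}|c_{\ell(q)}|\Big(1+\frac{w(q)}{Kw(o)}\Big).
\]
Raising a price at a demand port, or lowering one at a supply port, preserves all constraints.

\medskip\noindent\emph{Step 1: on each ball, one price per color suffices.} We claim that there is a finite set $\mathcal M\subset\R^k_+$, independent of the network, with the following property. For every node $v$ there is $\mu\in\mathcal M$ such that pricing all ports of color $r$ at $\mu_r$ satisfies the constraints of all nodes in $B=B(v,\rho_k)$.

First, there is $\mu^0\ge0$ with $\sum_r\mu^0_ra^r\ge c$. Otherwise Farkas' lemma gives $x\ge0$ with $a^rx\le0$ for all $r$ and $cx>0$. Round a large multiple of $x$ down on $J^+$ and up on $J^-$, and add it to an integer solution of the $k$ rows. The result is an integer solution that violates $cx\le\delta$, a contradiction. The vector $\mu^0$ satisfies \eqref{eq:con} and \eqref{eq:sup}, so it works if $B$ has no live hub.

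Suppose that $B$ has a live hub. Let $S$ be the set of labels of the live consumers in $B$ and of the suppliers in $B(v,\rho_k+1)$. Consider
\begin{equation}\label{eq:lp}
\max\{cx\mid a^rx\le(1-\eta)\sigma^r_\ominus-\sigma^r_\oplus\ \ \forall r\in[k],\ \ x\ge0,\ \ x_j=0\ \ \forall j\notin S\}.
\end{equation}
If $\sigma^r_\oplus>0$, the live hub has a neighbor with label $l\in S\cap J^-$ and $a^r_l<0$. So \eqref{eq:lp} is feasible, and $\mu^0$ shows that it is bounded. Let $x^*$ be an optimal vertex, which has at most $k$ non-zero coordinates. Let $\mu$ be an optimal dual solution, chosen once for each $S$. These vectors and $\mu^0$ form $\mathcal M$. Dual feasibility gives \eqref{eq:con} and \eqref{eq:sup} on $B$. For a live hub $o\in B$, the left side of \eqref{eq:hub} is at most the dual value $cx^*$. It remains to show that $cx^*\le\delta_H+\gamma(o)$.

Round all coordinates of $x^*$ up. For each $j\in J^+$ with $x^*_j>0$, choose a live consumer $p\in B$ with label $j$. Rounding $x^*_j$ adds at most $\sigma^r_j$ to row $r$. If $\sigma_j^r>0$, let $q$ be the neighbor of $p$ along color $r$.
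\begin{itemize}
\item If $q$ is a supplier, add $\lceil w(q)/w(p)\rceil$ to coordinate $\ell(q)$. By \eqref{eq:mass} this offsets the increase in row $r$. By the sign pattern it increases no row.
\item If $q$ is a hub, then $\sigma^r_j=\sigma^r_\ominus w(q)/w(p)\le\sigma^r_\ominus/K$, because $p$ is live. At most $k$ such increases occur in row $r$, and they total at most $\eta\sigma^r_\ominus$.
\end{itemize}
The resulting integer vector $x'$ satisfies $a^rx'\le\sigma^r_\ominus-\sigma^r_\oplus$ for all $r$. Adding the incidence vector of $H$ gives an integer solution of the $k$ rows, so $cx'\le\delta_H$. All suppliers involved lie in $B(o,\rho)$, and each chosen consumer has $w(p)\ge Kw(o)$. Thus each non-zero coordinate of $x^*$ causes a loss of at most $\gamma(o)/k$ in the objective. This gives $cx^*\le\delta_H+\gamma(o)$ and proves the claim.

\medskip\noindent\emph{Step 2: choosing the prices locally.} Different balls may use very different vectors $\mu$. We reconcile them by averaging over radii, in the spirit of the shifting technique \cite{HM}. Fix $(n_1,\dots,n_k)\in[N]^k$. We set the prices of the colors $r=k,k-1,\dots,1$ in turn and maintain the following invariant. Once the colors above $r$ are priced, for each node $v$ some $\mu\in\mathcal M$, used for the remaining colors, satisfies all constraints in $B(v,\rho_r)$. For $r=k$ this is Step 1.

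Assume the invariant for $r$, and put $\Delta=\rho_{r-1}+1$. For $0\le s\le2N$, let $U_s(v)$ be the largest $\mu_r$ among the $\mu\in\mathcal M$ that work in this sense on $B(v,s\Delta)$. It is non-increasing in $s$. If an edge of color $r$ has its supply port at $q$, we price its demand port at $U_{2n_r-2}(q)$ and its supply port at $U_{2n_r}(q)$.

Given $v$, take a vector $\mu$ that attains $U_{2n_r-1}(v)$. If the edge has an end in $B(v,\rho_{r-1})$, then $q\in B(v,\Delta)$, and so
\[
B(q,(2n_r-2)\Delta)\subseteq B(v,(2n_r-1)\Delta)\subseteq B(q,2n_r\Delta).
\]
Hence $U_{2n_r}(q)\le\mu_r\le U_{2n_r-2}(q)$. Replacing $\mu_r$ by the new prices therefore preserves the constraints in $B(v,\rho_{r-1})$. This is the invariant for $r-1$. At the end, all constraints hold.

Next we cap both prices of each edge $e$ at a value $\omega(e)$. If the demand port of $e$ belongs to a consumer $p$, let $\omega(e)=c_{\ell(p)}/\sigma(p,e)$. Capping preserves \eqref{eq:con}, because a capped term alone equals $c_{\ell(p)}$. Otherwise the supply port belongs to a supplier $q$, and we let $\omega(e)=|c_{\ell(q)}|/\sigma(q,e)$. Then \eqref{eq:sup} gives $U_0(q)\le\omega(e)$, and capping changes nothing.

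Now average the capped prices over $[N]^k$. The constraints are linear, so they still hold. For fixed $n_{r+1},\dots,n_k$, the differences between the two prices of an edge of color $r$ telescope as $n_r$ varies. So the two averaged prices of $e$ differ by at most $\omega(e)/N$.

Let $\pi(e)$ be the averaged price at the supply port if the demand port belongs to a consumer, and the averaged price at the demand port otherwise. Use $\pi(e)$ at both ends of $e$. Then \eqref{eq:hub} holds unchanged. Since $k/N=\eta$, constraint \eqref{eq:con} holds with right side $(1-\eta)c_{\ell(p)}$, and \eqref{eq:sup} holds with right side $(1+\eta)|c_{\ell(q)}|$.

\medskip\noindent\emph{Step 3: payments.} On each edge $e$, the node $p$ with the demand port has a \emph{claim} of $\pi(e)w(p)\sigma(p,e)$ against the other end. Delete the claims of consumers that are not live. Multiply the claims of each live consumer $p$ by a common factor, at most $1-\eta$, so that they total $(1-\eta)^2c_{\ell(p)}w(p)$. Claims of consumers against suppliers are paid directly.

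At a live hub $o$ we settle the following accounts. The \emph{credits} are the claims of consumers against $o$, and an amount $\delta_H^-w(o)$ due to $o$ itself. The \emph{debts} are:
\begin{itemize}
\item the claims of $o$ against adjacent suppliers, owed by those suppliers;
\item an amount $\delta_H^+w(o)$ owed by $o$ itself;
\item an amount $k|c_{\ell(q)}|(w(o)+w(q)/K)$ owed by each supplier $q\in B(o,\rho)$.
\end{itemize}
Multiplying \eqref{eq:hub} by $w(o)$ shows that the total credit is at most the total debt. Each credit is paid in full, directly by the debtors and in proportion to their debts. Nothing is settled at hubs that are not live.

A hub does not pay itself, since $\delta_H^+\delta_H^-=0$. Statements 1 and 2 follow from the construction. By \eqref{eq:mass}, the claims against a supplier $q$ total at most $(1+\eta)|c_{\ell(q)}|w(q)$. There are at most $D$ hubs in $B(q,\rho)$ and $kD/K=\eta$, which gives statement 3. Every stage of the construction inspects a radius that depends only on $k$ and $\eta$, so $\pay$ is local.
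\end{proof}

\subsubsection{From payments to plans}

We now prove Proposition \ref{prop:round}. Below, every product has a number of factors bounded in terms of $k$ and $\eta$. All degrees are therefore bounded in terms of $k$, $\eta$ and $d$, and we omit the subscript of $\succeq$. We write $g\equiv g'$ if $g\succeq g'$ and $g'\succeq g$, and we put $z_0=1$.

\begin{proof}[Proof of Proposition \ref{prop:round}]
\emph{Step 1: formal expectations.} Keep $H$ fixed. If $\sigma^r_j=0$ or $\sigma^r_l=0$, then $\varphi^r_{jl}\equiv0$, and we replace it by $0$. For a port $(r,u)$, let $\varphi^r_u\succeq0$ be $\sigma^r_uz_uz_H$ minus the sum of the polynomials $\varphi^r_{jl}$ that have $u$ as an index. For a demand port, $\varphi_u^r\preceq\varepsilon\sigma_u^rz_uz_H$.

A \emph{pattern} is a finite network in which each port on no edge is declared either idle or \emph{unexplored}. The weight of a pattern $\tau$ with root $p$ is the polynomial
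\[
\Omega_p(\tau)=z_Hz_{\ell(p)}\prod_{\text{edges }e}\frac{\varphi(e)}{\sigma(p_e,e)}\prod_{\text{idle ports }(r,u)}\frac{\varphi^r_u}{\sigma^r_u}\ \succeq\ 0 .
\]
Here $\varphi(e)=\varphi^r_{jl}$ if $e$ joins the ports $(r,j)$ and $(r,l)$, and $p_e$ is the end of $e$ nearer to $p$.

For $j\in J^+\setminus H$ we have $0\preceq\bar z_j\varphi^r_{jl}\preceq\sigma_j^r\bar z_jz_jz_H\equiv0$. So $z_j\varphi^r_{jl}\equiv\varphi^r_{jl}$, and likewise for $z_l$. It follows that
\begin{equation}\label{eq:absorb}
z_Hz_{\ell(q)}\Omega_p(\tau)\equiv\Omega_p(\tau)\qquad\text{for every node $q$ of $\tau$.}
\end{equation}
An unexplored port $(r,u)$ is explored by declaring it idle or by attaching a new node to it. The weights of all the outcomes add up to $z_uz_H\Omega_p(\tau)\equiv\Omega_p(\tau)$. Thus exploration preserves total weight.

Let $F$ be a real function of a rooted network that depends on a bounded neighborhood of the root. We normalize the mass of the root to one. Define
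\[
\E_u[F]=\sum_\tau F(\tau)\,\Omega_{\rm root}(\tau),
\]
where $\tau$ ranges over the isomorphism types of rooted patterns with root label $u$ in which exactly the ports of the nodes in $B({\rm root},s)$ are explored. Up to $\equiv$, this does not depend on the choice of a sufficiently large bounded $s$. The map $\E_u$ is linear, $\E_u[1]\equiv z_uz_H$, and $F\ge0$ implies $\E_u[F]\succeq0$.

We need a formal version of the mass-transport principle (see \cite{AL}). For a local function $F$ and labels $u,v$,
\begin{equation}\label{eq:mtp}
\E_u\Big[\sum_{q:\,\ell(q)=v}F({\rm root},q)\Big]\equiv\E_v\Big[\sum_{p:\,\ell(p)=u}F(p,{\rm root})\Big].
\end{equation}
To prove it, fix a large bounded $s$. Consider the patterns with marked nodes $p,q$ of labels $u,v$ at distance at most $s$, in which exactly the ports of the nodes within distance $s$ of the $p$--$q$ path are explored. The ports of a node are distinct, so rooted patterns have no non-trivial automorphisms. Since exploration preserves weight, the left side of \eqref{eq:mtp} is equivalent to the sum of $\Omega_p(\tau)F(p,q)/w(p)$ over the types of these marked patterns. The right side is equivalent to the sum of $\Omega_q(\tau)F(p,q)/w(q)$. Moving the root across an edge $e=p'q'$ changes one denominator from $\sigma(p',e)$ to $\sigma(q',e)$. By \eqref{eq:mass} and \eqref{eq:absorb}, this multiplies the weight by $w(q')/w(p')$, up to $\equiv$. So the two sums agree term by term.

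\medskip\noindent\emph{Step 2: expected payments.} For $j\in J_H^+$ and $l\in J_H^-$, let
\[
\psi^H_{jl}=\E_j\Big[\sum_{q:\,\ell(q)=l}\pay({\rm root},q)\Big]\succeq0,
\]
where $\oplus$ and $\ominus$ are both read as the label $0$. Then $\psi^H_{\oplus\ominus}=0$. The sum $\sum_l\psi^H_{jl}$ is $\E_j$ of the amount received by the root. By \eqref{eq:mtp}, $\sum_j\psi^H_{jl}$ is equivalent to $\E_l$ of the amount paid by the root.

For $j\in[n]\setminus H$, let $\nu^H_j$ be $\E_0$ of the indicator that the label $j$ occurs in $B({\rm root},\rho)$. Put $\nu_j^H=0$ for $j\in H\cup\{\oplus,\ominus\}$. Applying \eqref{eq:mtp} to $F(p,o)=w(o)\mathbf 1[o\in B(p,\rho)]$ gives
\begin{equation}\label{eq:near}
\E_j\Big[\sum_{\text{hubs }o\in B({\rm root},\rho)}w(o)\Big]\preceq D\nu^H_j\qquad(j\in[n]\setminus H).
\end{equation}

Suppose that the root is a consumer with label $j$, and that it or one of its neighbors is not live. There are two possible reasons. The first is that one of at most $k+k^2$ demand ports is idle. These events have total weight $\preceq(k+k^2)\varepsilon z_jz_H\preceq2\eta z_jz_H$. The second is that $Kw(o)>1$ for some hub $o\in B({\rm root},\rho)$. By \eqref{eq:near}, this event has weight $\preceq KD\nu_j^H$. Similarly, a hub at the root fails to be live with weight $\preceq k\varepsilon z_H\preceq\eta z_H$.

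Let $\sigma_j=|c_j|$, $\sigma_\oplus=\delta_H^-$ and $\sigma_\ominus=\delta_H^+$. Proposition \ref{prop:pay} and \eqref{eq:near} now give
\begin{equation}\label{eq:almost}
\begin{gathered}
\sigma_j\big((1-4\eta)z_jz_H-KD\nu^H_j\big)\preceq\sum_l\psi^H_{jl}\preceq\sigma_jz_jz_H,\\
\sum_j\psi^H_{jl}\preceq\sigma_l\big((1+2\eta)z_lz_H+KD\nu^H_l\big).
\end{gathered}
\end{equation}

We next extend the matrix $\psi^H$ to the index sets of $H_0$. Let
\[
C^+=((H\setminus H_0)\cap J^+)\cup\{\oplus\},\qquad C^-=((H\setminus H_0)\cap J^-)\cup\{\ominus\}.
\]
Give their elements the sizes $|c_j|$, with size $\delta_{H_0}^-$ for $\oplus$ and $\delta_{H_0}^+$ for $\ominus$. Let $\theta_+$ and $\theta_-$ be the total sizes of $C^+$ and $C^-$, so that $\theta_--\theta_+=\delta_H$. Replace $\psi^H_{\oplus\ominus}$ by $\min\{\theta_+,\theta_-\}z_H$. Then \eqref{eq:almost} holds with $\sigma_\oplus=\theta_+$ and $\sigma_\ominus=\theta_-$. Now split row $\oplus$ among $C^+$ and column $\ominus$ among $C^-$, in proportion to the sizes. (If a total size is zero, that row or column is zero.)

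We obtain polynomials $\hat\psi^H_{jl}\succeq0$ for $j\in J^+_{H_0}$ and $l\in J^-_{H_0}$. Since $z_jz_H\equiv z_H$ for $j\in H$, they satisfy \eqref{eq:almost} with $\sigma_\oplus=\delta_{H_0}^-$ and $\sigma_\ominus=\delta_{H_0}^+$. One of these two sizes is zero, so $\hat\psi^H_{\oplus\ominus}=0$.

\medskip\noindent\emph{Step 3: removing the terms $\nu^H_j$.} We repeatedly add to $H$ the labels seen near a hub, and stop after a random number of steps. Conditioning for a random number of steps is familiar from \cite{BRS}.

For the expectation at $H$, let $\Gamma(H,H')$ be $\E_0$ of the indicator that $H'$ is the union of $H$ and the non-zero labels in $B({\rm root},\rho)$. Put $G_0(H_0)=z_{H_0}$ and $G_0(H)=0$ for $H\ne H_0$. For $s<L$ define
\[
G_{s+1}(H')=\sum_HG_s(H)\,\Gamma(H,H').
\]
Only sets with $|H\setminus H_0|\le LD=h$ occur, so the required plans exist. Induction and \eqref{eq:absorb} give
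\[
G_s(H)\succeq0,\qquad z_HG_s(H)\equiv G_s(H),\qquad\sum_HG_s(H)\equiv z_{H_0}.
\]
For $j\in[n]\setminus H_0$ we have
\[
\sum_{H\ni j}G_{s+1}(H)\equiv\sum_{H\ni j}G_s(H)+\sum_HG_s(H)\nu_j^H .
\]
Summing over $s$ expresses that $j$ enters $H$ at most once:
\begin{equation}\label{eq:once}
\sum_{s=0}^{L-1}\sum_HG_s(H)\nu^H_j\equiv\sum_{H\ni j}G_L(H)\equiv z_j\sum_{H\ni j}G_L(H)\preceq z_jz_{H_0}.
\end{equation}
Finally, set
\[
\varphi_{jl}=\frac1{(1+3\eta)L}\sum_{s=0}^{L-1}\sum_HG_s(H)\,\hat\psi^H_{jl}.
\]
By \eqref{eq:almost}, \eqref{eq:once} and $KD/L=\eta$,
\[
\frac{1-5\eta}{1+3\eta}\,\sigma_jz_jz_{H_0}\preceq\sum_l\varphi_{jl}\preceq\sigma_jz_jz_{H_0},
\qquad\sum_j\varphi_{jl}\preceq\sigma_lz_lz_{H_0}.
\]
The fraction is at least $1-8\eta\ge1-\varepsilon'$, so this is the required plan.
\end{proof}

\subsubsection{Completing the proof}

\begin{proposition}\label{prop:all}
Let $X=\Z^n_+$. For all $k,t,h$ and $\varepsilon\in(0,1)$ there is $d$, independent of $P$, such that every signed inequality valid for $\A_k^t(P)$ has an $(\varepsilon,d)$-plan at every $H$ with $|H|\le h$.
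\end{proposition}

\begin{proof}
Fix $\varepsilon$, $d$ and $H$. Definition \ref{def:plan} is a finite homogeneous linear system in $(c,\delta)$, the sizes, and the coefficients of the polynomials and their certificates. Hence the signed inequalities with an $(\varepsilon,d)$-plan at $H$ form a polyhedral cone. In particular, this cone is closed.

We use induction on $t$. For $t=0$ take $d=h+1$. The rows of $P$ have the plans \eqref{eq:flow}, so all aggregations have plans. A valid signed inequality satisfies $c\le\lambda A$ and $\delta\ge\lambda b$ for some $\lambda\ge0$. A plan can be adapted to these changes. To lower a coefficient in $J^+\setminus H$, scale down its row of $\varphi$. Lowering a coefficient in $J^-\setminus H$ requires no change in $\varphi$. To lower a coefficient in $H$ or to raise $\delta$, increase $\sigma_\ominus$.

Assume the statement for $t$, and let $\varepsilon'$ and $h'$ be given. Take $\varepsilon$ and $h$ from Proposition \ref{prop:round}. Take $d\ge h'$ from the induction hypothesis for $\varepsilon$ and $h'+h$, and then $d'$ from Proposition \ref{prop:round}. Let $\mathcal F$ be the family of signed inequalities that are valid for the solutions in $\Z_+^n$ of some $k$ signed inequalities valid for $\A^t_k(P)$. Such solutions exist, because rounding a point of $P$ down on $J^+$ and up on $J^-$ gives a point of $P\cap X$. So every member of $\mathcal F$ has an $(\varepsilon',d')$-plan at every set of size at most $h'$.

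Let $cx\le\delta$ be signed and valid for $\A_k^{t+1}(P)$. The family $\mathcal F$ contains $0\le1$ and the inequalities $-x_l\le0$ for $l\in J^-$. It is closed under replacing coefficients in $J^+$ by zero. So if $x\in\R^n$ satisfies $\mathcal F$, then $x'=\max\{x,0\}$ does too, and $x'$ differs from $x$ only on $J^+$. By Observation \ref{obs}, $x'\in\A_k^{t+1}(P)$, and thus $cx\le cx'\le\delta$. Hence $cx\le\delta$ is a consequence of the consistent system $\mathcal F$. By Farkas' lemma for infinite systems, it lies in the closed convex cone generated by $\mathcal F$. It therefore has the required plans.
\end{proof}

It remains to pass from 0/1 points to general mixed-integer points.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a rational $\kappa>1$ with $\kappa^2\le\alpha$. The set $P^I$ is a polyhedron with recession cone $\rec(P)$, and its vertices have polynomial encoding length \cite[Section 4.8]{CCZ}. So we can compute a polynomially bounded integer $\xi$ such that every non-zero coordinate of a vertex lies in $[2^{-\xi},2^\xi]$.

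Put $g_j=1$ for integer variables and $g_j=2^{-\xi}(1-1/\kappa)$ for continuous ones. Given a vertex $v$, round each $v_j$ to a multiple of $g_j$, down on $J^+$ and up on $J^-$. This gives $v'\in P$ with $T_\kappa v\le v'$ on $J^+$ and $T_\kappa v\ge v'$ on $J^-$.

Define a linear map $\Pi$ by $(\Pi z)_j=g_j\sum_{s\ge0}2^sz_{js}$, using polynomially many terms, enough for every $v'$ to be the image of a 0/1 vector. Then $P'=\{z\ge0\mid A\Pi z\le b\}$ is a sign-pattern polyhedron, and we declare all its variables integer. By Observation \ref{obs} and Propositions \ref{prop:valid} and \ref{prop:all} with $\varepsilon=1-1/\kappa$, there is $d=d(k,t,\kappa)$ such that $T_\kappa(R_d(P'))\subseteq\A_k^t(P')$. The map $\Pi$ sends non-negative integer points into $X$, and valid inequalities pull back along $\Pi$. Induction on $t$ therefore gives $\Pi(\A^t_k(P'))\subseteq\A^t_k(P)$.

Let $R$ be the set of $x\in P$ for which there are $z\in R_d(P')$ and $y\in\rec(P)$ with
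\[
T_\kappa x\le\Pi z+y\ \text{ on }J^+,\qquad T_\kappa x\ge\Pi z+y\ \text{ on }J^- .
\]
This linear system can be written down in polynomial time. The set $R$ is convex, contains the vertices of $P^I$ and is closed under adding elements of $\rec(P)$. So $P^I\subseteq R$.

Let $x\in R$, with corresponding $z$ and $y$. Then $T_\kappa\Pi z=\Pi T_\kappa z\in\A_k^t(P)$. Also $T_\kappa y\in\rec(P)=\rec(P^I)$, so $T_\kappa y$ is a recession direction of the closed convex set $\A^t_k(P)\supseteq P^I$. Hence $T_\kappa(\Pi z+y)\in\A_k^t(P)$. Since this set is monotone, it contains $T_{\kappa^2}x$, and therefore $T_\alpha x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}

Take an integer $N>2\alpha+\alpha^2(K+1)$. Consider the following well-behaved system in non-negative integer variables $y$ and $x_{uv}$, where $u,v\in[N]$:
\begin{align}
\sum_{v}x_{uv}-N^2y&\le1&&\forall u\in[N],\label{eq:rows}\\
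\sum_{u}x_{uv}&\le(K+1)N&&\forall v\in[N].\label{eq:cols}
\end{align}

\begin{proof}
Let $p$ be the point with $y=1/N$ and all $x_{uv}=1$. Choose any $K$ constraints, and let $U$ be the set of indices $u$ of those of type \eqref{eq:rows}. Consider two integer points, both with $x_{uv}=1$ for $u\notin U$. The first has $y=0$ and $x_{uv}=0$ for $u\in U$. The second has $y=1$ and $x_{uv}=N$ for $u\in U$. Both satisfy the chosen constraints, and $p$ is their convex combination with weights $1-1/N$ and $1/N$. So $p\in K\textnormal{-}\A(P)\subseteq P$. Since $0\in P^I$, and $P\subseteq2\A_1(P)$ by \cite[Theorem 1]{DIW}, we get $p/2\in\A_1(P)\cap K\textnormal{-}\A(P)$.

Now aggregate \eqref{eq:rows} into one row and \eqref{eq:cols} into another, with unit weights. Distinguishing $y=0$ from $y\ge1$ shows that
\[
\sum_{u,v}x_{uv}\le N+(K+1)N^2y
\]
is valid for $\A_2(P)$. At $T_\alpha(p/2)$ this reads $N^2/(2\alpha)\le N+\alpha(K+1)N/2$, which is false by the choice of $N$.
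\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

Given positive integers $a_1,\dots,a_n,\beta$, it is NP-complete to decide whether $ay=\beta$ has a solution $y\in\Z^n_+$ \cite[Chapter 18]{Sch}. Both parts reduce from this problem.

\begin{proof}
For the first part, take an integer $M>\alpha$ and consider the well-behaved sign-pattern IP
\begin{align*}
\max\quad&x-M\big((\beta+2)y_0+ay\big)\\
\textup{s.t.}\quad&x-M(2\beta+3)y_0\le1,\\
&x-2M\,ay\le1+3M,\\
&x,y_0\in\Z_+,\ y\in\Z^n_+ .
\end{align*}
With the best choice of $x$, the objective equals
\[
1+M\min\{(\beta+1)y_0-ay,\ \ 3+ay-(\beta+2)y_0\}.
\]
The two terms are integers with sum $3-y_0$. Both are positive exactly when $y_0=1$ and $ay=\beta$. So the optimal value is $M+1$ if the equation is solvable and $1$ otherwise. With two constraints we have $\A_2(P)=P^I$. The optimal value over $R$ is therefore at least $M+1$ in the first case and at most $\alpha$ in the second, and solving the LP decides the problem.

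For the second part, let $P=\{y\in\R^n_+\mid ay\le\beta,\ -ay\le-\beta\}$. If the equation is solvable, then $P^I\ne\emptyset$. Otherwise the first row yields the cut $ay\le\beta-1$, and so $\A_1(P)=\emptyset$.
\end{proof}

\end{document}
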